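# Which Solutions Can Successive Approximation Select?

Claude

*Autonomous unpublished manuscript*

When minimization problems on a reflexive Banach space converge in the sense of Mosco, and all are perturbed by the same linear functional $v$, the weak cluster points of their solutions solve the limit problem. We prove a converse that holds for all $v$ at once. In a separable reflexive space, every pointwise bounded sequence of continuous maps with this cluster point property is weakly asymptotic to the solution maps of one convergent sequence of problems. In any reflexive space, a selection of limit solutions is the pointwise limit of the solution sets of such a sequence exactly when it is of Baire class one. Neither result needs convexity. For convex problems in separable reflexive spaces, we determine the sets of $v$ at which unique, continuously varying solutions can oscillate. For linear optimization over a convex body in $\mathbb R^d$, each possible selection or oscillation set is produced by the central paths of a single analytic barrier.

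## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space with dual $V$, and consider the problems

$$P(v):\qquad \text{minimize } f(x)-\langle x,v\rangle \text{ over } x\in X. \tag{1.1}$$

We take $f:X\to(-\infty,+\infty]$ to be *closed*, meaning proper and sequentially weakly lower semicontinuous. The set of exact solutions of $P(v)$ is written $\Omega(v)$.

A *scheme* for $f$ is a sequence of closed functions $f_\alpha$, $\alpha=1,2,\dots$, converging to $f$ in the sense of Mosco:

$$w\text{-}\limsup\ \operatorname{epi} f_\alpha\subset \operatorname{epi} f\subset s\text{-}\liminf\ \operatorname{epi} f_\alpha. \tag{1.2}$$

Its solution sets are written $\Omega_\alpha(v)$. By McLinden [14, Theorem 5], every scheme satisfies

$$w\text{-}\limsup\ \Omega_\alpha(v)\subset\Omega(v),\qquad \forall v\in V. \tag{1.3}$$

In the convex case, each $x\in\Omega(v)$ is also a strong limit of points of $\Omega_\alpha(v_\alpha)$, where $v_\alpha\to v$ is chosen to suit $x$ [14, Theorem 4].

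These two results leave open which solutions are reached when $v$ is not adjusted. A scheme is fixed before $v$ is known, and its solution maps are cyclically monotone. One might therefore expect its choices among tied solutions at different values of $v$ to be linked. We ask which families of choices are possible.

For convergence to single points, the only restriction turns out to be topological. To illustrate, maximize linear functions over a vertical circular cylinder of height one. The horizontal direction at angle $2\pi\theta$ exposes a vertical segment. There is a barrier whose central path in this direction tends to height $1/q$ when $\theta=p/q$ in lowest terms, and to height $0$ when $\theta$ is irrational. There is another whose central paths diverge exactly at the irrational $\theta$. But no scheme selects height $1$ at the rational $\theta$ and height $0$ at the irrational ones.

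Earlier work mostly starts from a given scheme. Selection principles for regularized problems appear in [1, 3], convergence of the gradients of regularizations in [7], and recent estimates for linearly perturbed approximations in [8]. Jayne and Rogers [12] proved the existence of Baire-one selections for weakly upper semicontinuous multifunctions such as $\Omega$. Badly behaved central paths were constructed in [9]. Bolte and Pauwels [6] found a continuous Legendre function on the square, of class $C^k$ inside, with a divergent central path for one objective. We know of no earlier characterization of the selections, or of the exceptional sets of perturbations, that schemes can produce.

After the preliminaries of Section 2, we show in Section 3 how one small change in $f$ can steer the solutions for every $v$. This gives the converse of (1.3), Theorem 2. Section 4 characterizes the attainable selections, in primal and dual form. Section 5 treats oscillation, and determines what remains of [14, Theorem 4] for nonconvex schemes. Section 6 concerns central paths. It ends by showing that set-valued limits obey a further restriction; we do not characterize those limits.

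## 2. PRELIMINARIES

The space $X$ is reflexive throughout, and $B$ denotes a closed unit ball. Convergence and continuity refer to the norm unless stated otherwise. Weak cluster points are weak limits of subsequences.

For closed $f$, passing to the limit in the inequality that defines a solution gives

$$v_i\to v,\quad x_i\rightharpoonup x,\quad x_i\in\Omega(v_i)\quad\Longrightarrow\quad x\in\Omega(v). \tag{2.1}$$

If $\operatorname{dom} f$ is also bounded, then $f$ is bounded below and its level sets are weakly compact, by the Eberlein–Šmulian theorem. In that case $\operatorname{epi} f$ is weakly closed, every $\Omega(v)$ is nonempty, and the conjugate $f^*$ is Lipschitz.

We call $f$ *regular* if it is closed and convex, its domain is bounded, and $f^*$ is of class $C^1$ in the Fréchet sense. Each $P(v)$ then has the unique solution $\nabla f^*(v)$, which is continuous in $v$. A scheme is regular if all its terms are, and we then write $x_\alpha(v)$ for its solutions.

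By [2, 18], we may assume after renorming that both $X$ and $V$ are locally uniformly rotund. Then $x_i\rightharpoonup x$ and $\|x_i\|\to\|x\|$ imply $x_i\to x$. Also, $\frac12\|\cdot\|^2$ has a Fréchet derivative $J:V\to X$, with $\|Jw\|=\|w\|$ and $\langle Jw,w\rangle=\|w\|^2$.

Every Lipschitz convex function $u$ on $V$ can be approximated uniformly from below by $C^1$ convex functions. Indeed, take $v\mapsto\min_w\{u(w)+\lambda\|v-w\|^2\}$ with $\lambda$ large. This function is convex and is touched from above at each point by a Fréchet differentiable function. It is therefore Fréchet differentiable, and hence $C^1$.

Define

$$\kappa(v)=(1+\|v\|^2)^{1/2},\qquad \Delta(w,v)=\kappa(v)-\frac{1+\langle Jw,v\rangle}{\kappa(w)}.$$

**LEMMA 1.** *One has $\Delta\ge0$ and $\Delta(w,w)=0$. If $\Delta(w,v_i)\to0$, then $v_i\to w$.*

*Proof.* With $r=\|v\|$, write

$$\Delta(w,v)=\Big[(1+r^2)^{1/2}-\frac{1+\|w\|r}{\kappa(w)}\Big]+\frac{\|w\|r-\langle Jw,v\rangle}{\kappa(w)}.$$

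Both terms are nonnegative. The first is strictly convex in $r$ and vanishes at $r=\|w\|$. Thus $\Delta(w,v_i)\to0$ gives $\|v_i\|\to\|w\|$ and $\langle Jw,v_i\rangle\to\|w\|^2$. Hence $\|v_i+w\|\to2\|w\|$, and local uniform rotundity applies. ∎

A map $s$ from a nonempty set $D\subset V$ into $X$ is of *Baire class one* if it is a pointwise limit of continuous maps $D\to X$. We use the following description, which is related to the gauge criterion of [13].

**LEMMA 2.** *The following are equivalent.*

(a) *The map $s$ is of Baire class one.*

(b) *There are countably many lower semicontinuous functions $g_m:D\to[0,+\infty]$ such that $s(w_i)\to s(v)$ whenever $w_i\to v$ in $D$ and $g_m(w_i)\to g_m(v)$ for every $m$.*

(c) *The map $s$ is the pointwise limit on $D$ of continuous maps $V\to X$.*

*Proof.* Suppose $a_n\to s$ pointwise, with $a_n$ continuous on $D$. Let $g_m(v)$ be the least $N$ such that $\|a_n(v)-a_{n'}(v)\|\le1/m$ for all $n,n'\ge N$. This function is lower semicontinuous and integer valued. If $g_m(w)=g_m(v)=N$, then

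$$\|s(w)-s(v)\|\le 2/m+\|a_N(w)-a_N(v)\|.$$

So (a) implies (b).

Assume (b), and put $g=\sum_m2^{-m}\arctan g_m$. Each summand is lower semicontinuous, as is the sum of the remaining ones. Therefore

$$w_i\to v \text{ in } D,\quad \limsup g(w_i)\le g(v)\quad\Longrightarrow\quad s(w_i)\to s(v). \tag{2.2}$$

For each $n$, choose a locally finite partition of unity $(\varphi_j)$ on $V$, with $\varphi_j$ supported in a ball $y_j+n^{-2}B$. Let $w_j\in D$ minimize $g(w)+n\|w-y_j\|$ to within $1/n$, and set $a_n=\sum_j\varphi_j\,s(w_j)$. If $v\in D$ and $\varphi_j(v)>0$, then

$$g(w_j)+n\|w_j-v\|\le g(v)+3/n.$$

By (2.2), the largest value of $\|s(w_j)-s(v)\|$ over these $j$ tends to zero as $n\to\infty$. This proves (c), which plainly implies (a). ∎

## 3. PRESCRIBING THE BEHAVIOR OF $\Omega_\alpha(v)$

Consider a multifunction $C$ from $V$ to $X$ with the following property:

$$\text{for each } w\in V,\text{ some } s(w)\in\Omega(w)\text{ belongs to } C(v)\text{ for all } v \text{ near } w. \tag{3.1}$$

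No uniformity in $w$ is required. When the values of $C$ are convex, a partition of unity produces a continuous selection of $C$; compare the constrained approximate selections of [5]. Such a selection is generally not monotone. The next theorem produces an approximate selection that is the solution map of a nearby problem.

The proof lifts supporting planes and smooths their maximum. These are familiar devices in convex approximation [4, 10] and in smooth renorming [11].

**THEOREM 1.** *Let $f$ be closed with bounded domain, and let $C$ have weakly closed values and satisfy (3.1). For each $\varepsilon\in(0,1]$ there is a closed function $\tilde f$ with*

$$\inf_{\|y\|\le\varepsilon}f(x-y)-3\varepsilon\le\tilde f(x)\le f(x),\qquad\forall x\in X, \tag{3.2}$$

*whose solution sets satisfy*

$$\emptyset\ne\tilde\Omega(v)\subset C(v)+2\varepsilon B,\qquad\forall v\in V. \tag{3.3}$$

*If $f$ and the sets $C(v)$ are convex, then $\tilde f$ can be taken regular.*

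*Proof.* Put $p=f^*+\varepsilon\kappa$. For $w\in V$ define the affine function

$$\ell_w(v)=\langle s(w),v\rangle-f(s(w))+\varepsilon\,\frac{1+\langle Jw,v\rangle}{\kappa(w)}.$$

Its slope $z_w$ lies in $s(w)+\varepsilon B$, so all the slopes are bounded in norm by some $L\ge1$. Moreover,

$$\ell_w(w)=p(w),\qquad p(v)-\ell_w(v)\ge\varepsilon\Delta(w,v).$$

Let $\gamma_n=2^{-n}\varepsilon$. By (3.1) and Lemma 1, for each $w$ there is an integer $n(w)\ge1$ such that

$$\ell_w(v)\ge p(v)-4\gamma_{n(w)}\quad\Longrightarrow\quad z_w\in C(v)+\varepsilon B. \tag{3.4}$$

*The general case.* Let $A$ consist of $\operatorname{epi} f$ and all pairs $(z_w,c)$ with $c\ge-\ell_w(0)-\gamma_{n(w)}$. Then $A$ lies in the weakly closed set $\operatorname{epi} f+(\varepsilon B\times\{-2\varepsilon\})$. Its weak closure is therefore the epigraph of a closed function $\tilde f$ satisfying (3.2). In particular, $\tilde f$ has bounded domain and its solution sets are nonempty.

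Let $x\in\tilde\Omega(v)$. Then

$$\langle x,v\rangle-\tilde f(x)\ge\ell_v(v)+\gamma_{n(v)}>p(v).$$

So $(x,\tilde f(x))$ lies in the weakly open half-space $H=\{(z,c):\langle z,v\rangle-c>p(v)\}$, and hence in the weak closure of $A\cap H$. The half-space $H$ misses $\operatorname{epi} f$. Each pair $(z_w,c)$ in $A\cap H$ has $\ell_w(v)+\gamma_{n(w)}>p(v)$, so $z_w\in C(v)+\varepsilon B$ by (3.4). This last set is weakly closed, and (3.3) follows.

*The convex case.* In what follows, $n$ ranges over the values taken by $n(\cdot)$. Put

$$u_n=\sup\{\ell_w:n(w)=n\},\qquad \rho_n=\gamma_n/(2L).$$

The function $u_n$ is convex and $L$-Lipschitz, with $u_n\le p$ and $u_{n(v)}(v)=p(v)$. Choose a $C^1$ convex function $\hat u_n$ with $u_n-\varepsilon\rho_n\le\hat u_n\le u_n$. We claim that

$$u_n(v)>p(v)-3\gamma_n\quad\Longrightarrow\quad\nabla\hat u_n(v)\in C(v)+2\varepsilon B. \tag{3.5}$$

Assume the inequality in (3.5), and let $e\in V$ be a unit vector. If $n(w)=n$ and $\ell_w(v)<p(v)-4\gamma_n$, then

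$$\ell_w(v+\rho_ne)<p(v)-\tfrac72\gamma_n<u_n(v+\rho_ne).$$

These $w$ can thus be omitted from the supremum defining $u_n(v+\rho_ne)$. The others have $z_w\in C(v)+\varepsilon B$, by (3.4). Hence

$$\langle\nabla\hat u_n(v),e\rangle\le\frac{u_n(v+\rho_ne)-u_n(v)}{\rho_n}+\varepsilon\le\sup_{x\in C(v)}\langle x,e\rangle+2\varepsilon.$$

The set $C(v)+2\varepsilon B$ is closed and convex, so separation gives (3.5).

Now define

$$F(v,y)=\sum_n\gamma_n^{-2}\big(\hat u_n(v)+3\gamma_n-y\big)_+^2 .$$

This is a convex function from $V\times\mathbb R$ to $[0,+\infty]$, nonincreasing in $y$. On the open set $\{y>p(v)\}$ the sum is locally finite, since $\hat u_n\le p$ and $\gamma_n\to0$. There $F$ is $C^1$, with $\partial F/\partial y<0$ wherever $F>0$. The term $n=n(v)$ shows that $F(v,p(v)+\gamma_{n(v)})\ge1$, while $F(v,p(v)+3\gamma_1)=0$.

Consequently $F(v,y)=1$ has a unique root $y=\tilde u(v)$, and

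$$f^*(v)\le p(v)<\tilde u(v)\le f^*(v)+\varepsilon\|v\|+3\varepsilon. \tag{3.6}$$

The epigraph of $\tilde u$ is $\{F\le1\}$, so $\tilde u$ is convex. By the implicit function theorem, $\tilde u$ is $C^1$, and $\nabla\tilde u(v)$ is a convex combination of those $\nabla\hat u_n(v)$ for which $\hat u_n(v)+3\gamma_n>\tilde u(v)$. Each such $n$ satisfies the inequality in (3.5). Thus $\nabla\tilde u(v)\in C(v)+2\varepsilon B$.

Set $\tilde f=\tilde u^*$. Taking conjugates in (3.6) gives (3.2). Hence $\tilde f$ is regular, and $\tilde\Omega(v)=\{\nabla\tilde u(v)\}$ satisfies (3.3). ∎

We can now reverse (1.3), in both the strong and the weak topology.

**THEOREM 2.** *Let $f$ be closed, and let $a_\alpha:V\to X$ be continuous maps.*

(a) *There is a scheme for $f$, with all $\Omega_\alpha(v)$ nonempty, such that*

$$\sup\{\|x-a_\alpha(v)\|:x\in\Omega_\alpha(v)\}\to0$$

*at every $v$ where $(a_\alpha(v))$ is bounded and $\operatorname{dist}(a_\alpha(v),\Omega(v))\to0$.*

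(b) *If $X$ is separable, there is a scheme for $f$, with all $\Omega_\alpha(v)$ nonempty, such that*

$$x_\alpha-a_\alpha(v)\rightharpoonup0\quad\text{for all choices of } x_\alpha\in\Omega_\alpha(v)$$

*at every $v$ where $(a_\alpha(v))$ is bounded and has all its weak cluster points in $\Omega(v)$.*

*In both parts the scheme can be taken regular when $f$ is convex.*

*Proof.* For (a), put $\psi_\alpha(x,v)=\|x-a_\alpha(v)\|$. For (b), choose $(e_j)$ dense in the unit ball of $V$ and put

$$\psi_\alpha(x,v)=\sum_{j\ge1}2^{-j}|\langle x-a_\alpha(v),e_j\rangle|+\Big(\|x\|-\max_{\beta\le\alpha}\|a_\beta(v)\|\Big)_+ .$$

In either case $\psi_\alpha$ is convex and $2$-Lipschitz in $x$. It is also continuous in $v$, uniformly with respect to $x$.

Choose $R_\alpha\uparrow\infty$ with $R_1B$ meeting $\operatorname{dom} f$. Let $f^\alpha$ equal $f$ on $R_\alpha B$ and $+\infty$ elsewhere, and let $\Omega^\alpha(v)$ be its solution sets. By (2.1) and weak compactness,

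$$m_\alpha(v)=\min\{\psi_\alpha(x,v):x\in\Omega^\alpha(v)\}$$

is lower semicontinuous. It follows that

$$C_\alpha(v)=\{x:\psi_\alpha(x,v)\le m_\alpha(v)+1/\alpha\}$$

satisfies (3.1) for $f^\alpha$, with $s(w)$ any point attaining $m_\alpha(w)$. Theorem 1 with $\varepsilon=1/\alpha$ gives a function $f_\alpha$, regular if $f$ is convex, such that

$$\psi_\alpha(x,v)\le m_\alpha(v)+5/\alpha,\qquad\forall v\in V,\ x\in\Omega_\alpha(v). \tag{3.7}$$

By (3.2), for each $x$ one has $f_\alpha(x)\le f(x)$ for large $\alpha$. Also

$$f_\alpha(x)\ge\inf_{\|y\|\le1/\alpha}f(x-y)-3/\alpha.$$

Since $f$ is closed, these two inequalities give (1.2).

In view of (3.7), it remains to show that $m_\alpha(v)\to0$ at the stated points $v$. Note that $\Omega(v)\cap R_\alpha B\subset\Omega^\alpha(v)$. In case (a) this suffices, because $(a_\alpha(v))$ is bounded. In case (b), every subsequence has a further subsequence along which $a_\alpha(v)\rightharpoonup x\in\Omega(v)$. Since $\|x\|\le\sup_\beta\|a_\beta(v)\|$, we have $\psi_\alpha(x,v)\to0$ along it. ∎

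By (1.3), the cluster point hypothesis in (b) is necessary as well as sufficient.

The conclusion of (b) cannot be strengthened to norm convergence for regular schemes. Take $X=\ell_2$ with unit vectors $e_\alpha$, let $f$ be the indicator function of $\{0\}$, and let $a_\alpha(v)=\sin(\alpha\langle e_\alpha,v\rangle)e_\alpha$. Suppose $\|x_\alpha(v)-a_\alpha(v)\|\to0$ for all $v$. By Baire's theorem, this norm is at most $1/2$ on a fixed ball for all large $\alpha$. But $t\mapsto\langle x_\alpha(v+te_\alpha),e_\alpha\rangle$ is nondecreasing, so it cannot stay within $1/2$ of a sine wave for two periods.

## 4. A NECESSARY AND SUFFICIENT CONDITION FOR SELECTION

We say that a scheme *selects* $s:D\to X$ if

$$s\text{-}\liminf\ \Omega_\alpha(v)=w\text{-}\limsup\ \Omega_\alpha(v)=\{s(v)\},\qquad\forall v\in D. \tag{4.1}$$

This does not require the approximating solutions to be unique or continuous. The next theorem assumes neither convexity nor separability.

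**THEOREM 3.** *Let $f$ be closed, $\emptyset\ne D\subset V$, and $s:D\to X$. Some scheme for $f$ selects $s$ if and only if $s$ is of Baire class one and $s(v)\in\Omega(v)$ for all $v\in D$. In that case the scheme can be chosen so that*

$$\sup\{\|x-s(v)\|:x\in\Omega_\alpha(v)\}\to0,\qquad\forall v\in D,$$

*and so that it is regular if $f$ is convex.*

*Proof.* Sufficiency and the last assertion follow from Lemma 2(c) and Theorem 2(a).

Conversely, suppose (4.1) holds. Then $s(v)\in\Omega(v)$ by (1.3). For $v\in D$ and positive integers $m,N$, put

$$\Phi_{m,N}(v)=\{x:\ \Omega_\alpha(v)\cap(x+m^{-1}B)\ne\emptyset\ \text{ for all }\alpha\ge N\}.$$

By (2.1) and weak compactness, $w_i\to v$, $x_i\rightharpoonup x$ and $x_i\in\Phi_{m,N}(w_i)$ imply $x\in\Phi_{m,N}(v)$. Hence

$$g_{m,N}(v)=\inf\{\|x\|:x\in\Phi_{m,N}(v)\}$$

is lower semicontinuous, and the infimum is attained when finite. By (4.1), the set $\Phi_{m,N}(v)$ lies in $s(v)+m^{-1}B$, and it contains $s(v)$ for large $N$.

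We verify Lemma 2(b) for these functions. Let $w_i\to v$ in $D$, with $g_{m,N}(w_i)\to g_{m,N}(v)$ for all $m,N$. Given $m$, choose $N$ with $g_{m,N}(v)<\infty$. For large $i$, let $x_i$ have least norm in $\Phi_{m,N}(w_i)$.

Every subsequence of $(x_i)$ has a further subsequence converging weakly to some $x\in\Phi_{m,N}(v)$. Since $\|x\|\ge g_{m,N}(v)=\lim\|x_i\|$, that convergence is strong. It follows that $\limsup\|s(w_i)-s(v)\|\le2/m$. As $m$ is arbitrary, $s(w_i)\to s(v)$. ∎

Passing to conjugates, we obtain a description of the pointwise limits of convex gradients.

**THEOREM 4.** *Let $\emptyset\neq D\subset V$. A map $s:D\to X$ is the pointwise limit on $D$ of the gradients of a sequence of $C^1$ convex functions $u_\alpha$ on $V$ if and only if it is cyclically monotone and of Baire class one.*

*If such a map is a selection of $\partial u$, where $u$ is closed and convex, then the $u_\alpha$ can be chosen Lipschitz and converging to $u$ both pointwise and in the sense of Mosco.*

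*Proof.* Necessity is immediate. Conversely, a cyclically monotone map is a selection of $\partial u$ for some closed convex $u$ [16]. For any such $u$, apply Theorem 3 to $f=u^*$, and put $u_\alpha=f_\alpha^*$. Then $\nabla u_\alpha\to s$ on $D$.

Conjugation preserves Mosco convergence of closed convex functions on a reflexive space [15]. In the notation of the proof of Theorem 2,

$$(f^\alpha)^*(v)\le u_\alpha(v)\le u(v)+(\|v\|+3)/\alpha.$$

The left side increases to $u(v)$, which gives pointwise convergence. ∎

## 5. OSCILLATING SOLUTIONS AND MOVING PERTURBATIONS

The *oscillation set* of a regular scheme consists of the $v$ for which $(x_\alpha(v))$ has at least two weak cluster points. By (1.3), it lies in

$$T=\{v:\Omega(v)\text{ contains more than one point}\}.$$

The classical theorem of Hahn and Sierpiński identifies the divergence sets of sequences of continuous real functions as the $G_{\delta\sigma}$ sets [17]. We use switching functions of the kind found in its proof.

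**THEOREM 5.** *Let $X$ be separable, and let $f$ be closed and convex. A set $E\subset V$ is the oscillation set of a regular scheme for $f$ if and only if $E$ is a $G_{\delta\sigma}$ set contained in $T$. The scheme can be chosen so that $x_\alpha(v)$ converges in norm whenever $v\notin E$ and $\Omega(v)\ne\emptyset$.*

*Proof.* Let $(e_j)$ be dense in $V$. A point $v$ lies in the oscillation set exactly when, for some integers $j,r$ and rationals $p<q$, the sequence $(x_\alpha(v))$ visits each of

$$\{x:\|x\|<r,\ \langle x,e_j\rangle<p\},\qquad\{x:\|x\|<r,\ \langle x,e_j\rangle>q\}$$

infinitely often. For fixed $j,r,p,q$ this is a $G_\delta$ condition on $v$. This proves necessity.

Conversely, let $E=\bigcup_{j\ge1}H_j\subset T$, with each $H_j$ a $G_\delta$ set. There are continuous functions $\varphi_{j,m}:V\to[0,1]$ such that

$$\begin{aligned}v\in H_j&\ \Longrightarrow\ \varphi_{j,m}(v)=1\text{ for infinitely many }m,\\ v\notin H_j&\ \Longrightarrow\ \varphi_{j,m}(v)=0\text{ for all large }m.\end{aligned} \tag{5.1}$$

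To construct them, write $H_j=\bigcap_kO_k$ with $O_k$ open and decreasing, and let $d_k=\min\{1,\operatorname{dist}(\cdot,V\setminus O_k)\}$. For $l\ge1$, choose a continuous $\chi_l:\mathbb R\to[0,1]$ that equals $1$ on $[2^{-l},2^{1-l}]$ and vanishes outside $(2^{-l-1},2^{2-l})$. Then arrange the functions $\chi_l\circ d_k$ in a single sequence.

Put $D=\{v:\Omega(v)\ne\emptyset\}$. Let $c_0=0$, let $(c_i)_{i\ge1}$ be dense in $X$, and let $s_i(v)$ be the point of $\Omega(v)$ nearest to $c_i$. The least-norm argument in the proof of Theorem 3 shows that $s_i$ satisfies Lemma 2(b) with the single function $\operatorname{dist}(c_i,\Omega(\cdot))$. So there are continuous maps $s_{i,\alpha}:V\to X$ converging to $s_i$ on $D$.

Enumerate the triples $(i,j,m)$ of positive integers by $\alpha$, and set

$$a_\alpha=s_{0,\alpha}+2^{-i-j}\varphi_{j,m}\,\frac{s_{i,\alpha}-s_{0,\alpha}}{1+\|s_{i,\alpha}-s_{0,\alpha}\|}. \tag{5.2}$$

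Fix $v\in D$. Every subsequence of indices has a further subsequence along which either $i+j\to\infty$, or $(i,j)$ is constant and $m\to\infty$. In the first case $a_\alpha(v)\to s_0(v)$. In the second, $a_\alpha(v)$ is asymptotic to

$$s_0(v)+2^{-i-j}\varphi_{j,m}(v)\,\frac{s_i(v)-s_0(v)}{1+\|s_i(v)-s_0(v)\|}\ \in\ \Omega(v).$$

Thus $(a_\alpha(v))$ is bounded, and its distance from $\Omega(v)$ tends to zero. If $v\notin E$, then $a_\alpha(v)\to s_0(v)$ by (5.1).

If $v\in H_j$, then $v\in T$, so the density of $(c_i)$ provides an $i$ with $s_i(v)\ne s_0(v)$. By (5.1), the sequence $(a_\alpha(v))$ then has a strong cluster point besides $s_0(v)$.

Theorem 2(a) gives a regular scheme with the same behavior on $D$. Outside $D$ its solutions have no weak cluster points, by (1.3). ∎

A *d.c. hypersurface* in $V$ is a set $\{y+\phi(y)e:y\in Y\}$, where $Y$ is a closed subspace of codimension one, $e\notin Y$, and $\phi$ is a difference of Lipschitz convex functions on $Y$. Zajíček [20] proved that a subset of a separable Banach space can be covered by countably many d.c. hypersurfaces if and only if some continuous convex function fails to be Gâteaux differentiable at all of its points. When $f$ is closed and convex with $f^*$ finite, $T$ is the Gâteaux nondifferentiability set of $f^*$. Theorem 5 therefore gives the following.

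**COROLLARY.** *Let $X$ be separable. As $f$ ranges over the closed convex functions with finite conjugate, the oscillation sets of regular schemes are exactly the $G_{\delta\sigma}$ sets that can be covered by countably many d.c. hypersurfaces.*

Theorem 1 also determines which solutions remain accessible through adjusted perturbations when the $f_\alpha$ need not be convex. Put

$$G(v)=\{x:\text{ there are } w_i\to v\text{ and }x_i\rightharpoonup x\text{ with }\Omega(w_i)=\{x_i\}\}.$$

**THEOREM 6.** *Let $X$ be separable, and let $f$ be closed with bounded domain. Consider schemes for $f$ whose domains lie in a common ball.*

(a) *For every such scheme and every $x\in G(v)$, there are $v_\alpha\to v$ and $x_\alpha\in\Omega_\alpha(v_\alpha)$ with $x_\alpha\rightharpoonup x$.*

(b) *There is one such scheme for which, whenever $v_\alpha\to v$ and $x_\alpha\in\Omega_\alpha(v_\alpha)$, all weak cluster points of $(x_\alpha)$ lie in $G(v)$.*

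*Proof.* Work in the product of $V$ and a large ball of $X$ with its compact metrizable weak topology. The graph of $G$ is the closure of the set of pairs $(w,x)$ with $\Omega(w)=\{x\}$. By (1.3), each such pair lies in the lower limit of the graphs of the $\Omega_\alpha$. Lower limits are closed, which proves (a).

By Mazur's theorem, $f^*$ is Gâteaux differentiable on a dense set, and there $\Omega\subset\partial f^*$ is single valued. Together with compactness and (2.1), this gives $\emptyset\ne G(w)\subset\Omega(w)$ for every $w$.

Let $C_\alpha(v)$ be the weak closure of $\bigcup\{G(w):\|w-v\|<1/\alpha\}$. It satisfies (3.1) with any $s(w)\in G(w)$. Theorem 1 with $\varepsilon=1/\alpha$ gives a scheme of the required kind, as in the proof of Theorem 2. If $x_\alpha\in\Omega_\alpha(v_\alpha)$, then by (3.3) there are $y_\alpha\in G(w_\alpha)$ with $\|w_\alpha-v_\alpha\|<1/\alpha$ and $x_\alpha-y_\alpha\rightharpoonup0$. Since $G$ has closed graph, (b) follows. ∎

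## 6. THE FINITE-DIMENSIONAL CASE

The schemes constructed so far use a new perturbation of $f$ at every step. For linear optimization over a convex body, multiples of one function are enough.

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f$ be its indicator function. For $v$ in the Euclidean unit sphere $S$, the set $\Omega(v)$ is the face of $K$ exposed by $v$.

By a *barrier* we mean a continuous convex function $h$ on $K$ that vanishes on $\partial K$, is real analytic with positive definite Hessian in $\operatorname{int}K$, and satisfies $\|\nabla h(x)\|\to\infty$ as $x\to\partial K$. Thus $h$ is of Legendre type; self-concordance is not required. Its *central paths* are

$$x(v,t)=\operatorname{argmin}\{t^{-1}h(x)-\langle x,v\rangle:x\in K\}=(\nabla h)^{-1}(tv),\qquad v\in S,\ t>0.$$

They are continuous in $(v,t)$, and $\operatorname{dist}(x(v,t),\Omega(v))\to0$ as $t\to\infty$. Up to a change of time, these are the only restrictions on their asymptotic behavior.

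We use the following approximation theorem. On an open convex set, a locally strongly convex function can be approximated, within any positive continuous error function, by a real analytic function with positive definite Hessian. The $C^\infty$ statement is due to Greene and Wu [10], and analyticity follows from Whitney's fine approximation theorem [19]; see also [4].

**THEOREM 7.** *Let $a:S\times[0,\infty)\to\mathbb R^d$ be continuous, and suppose that $\operatorname{dist}(a(v,\tau),\Omega(v))\to0$ as $\tau\to\infty$ for each $v\in S$. Then there are a barrier $h$ and a continuous nondecreasing function $\tau(t)\to\infty$ such that*

$$\lim_{t\to\infty}\|x(v,t)-a(v,\tau(t))\|=0,\qquad\forall v\in S.$$

*Proof.* After a translation and a dilation, $B\subset K\subset RB$ for some $R$. Let $1-\mu$ be the Minkowski functional of $K$. Then $\mu$ is concave, positive in $\operatorname{int}K$, and zero on $\partial K$.

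*The change of time.* We first arrange that, as $t\to\infty$,

$$\sup\{\|a(w,\tau(t'))-a(v,\tau(t))\|:\ v,w\in S,\ \|w-v\|\le t^{-1/7},\ t\le t'\le t^2\}\to0. \tag{6.1}$$

Choose decreasing numbers $\rho_k\in(0,1]$ such that $a$ changes by at most $1/k$ on $S\times[0,k+2]$ when each argument moves by at most $\rho_k$. Choose $t_k\ge3$ with

$$t_k^{-1/7}\le\rho_k,\qquad\log\log t_{k+1}-\log\log t_k\ge1/\rho_k.$$

Set $\tau(t_k)=k$, interpolate affinely in $\log\log t$, and put $\tau=1$ for $t\le t_1$. If $t_k\le t\le t_{k+1}$ and $t\le t'\le t^2$, then $\tau(t')-\tau(t)\le\rho_k$. This gives (6.1).

*The barrier.* For $w\in S$ and $0<\delta\le1/4$, let $s_\delta(w)$ be the point of $\Omega(w)$ nearest to $a(w,\tau(\delta^{-1/2}))$. Let $g_\delta(w)$ be the minimum of $1$ and the distance between these two points. For fixed $w$, we have $g_\delta(w)\to0$ as $\delta\to0$. Associate with $(\delta,w)$ the pair

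$$z=(1-2\delta)s_\delta(w)+\delta w,\qquad c=-\delta^{1/2}+\delta^{2/3}g_\delta(w). \tag{6.2}$$

Since $s_\delta(w)\in\partial K$ and $\pm w\in K$, we have $\delta\le\mu(z)\le3\delta$.

Let $h_0$ be the largest lower semicontinuous convex function on $K$ such that $h_0\le0$ and $h_0(z)\le c$ for all pairs (6.2). The convex function $-\sqrt\mu$ meets these requirements, so $-\sqrt\mu\le h_0\le0$. Next put

$$q(x)=\sum_{k\ge1}2^{-k}\max\{-\mu(x),\ (\|x\|^2/R^2-2)/k\}.$$

Then $q$ is convex and $-\mu\le q\le0$. Its $k$th term is a strongly convex quadratic on $\{\mu>2/k\}$, so $q$ is locally strongly convex in $\operatorname{int}K$.

Approximate $h_0+q$ within $\mu$ by a real analytic function $h$ with positive definite Hessian, and set $h=0$ on $\partial K$. Then $h$ is continuous and convex on $K$, and

$$|h-h_0|\le2\mu. \tag{6.3}$$

Fix $v\in S$. Put $\sigma=\max_K\langle\cdot,v\rangle$ and $b=2\sigma-1$, both at least $1$. Define the *gain* of the pair (6.2) to be $\pi(\delta,w)=t\langle z,v\rangle-c-t\sigma$. Then

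$$\pi(\delta,w)\le\delta^{1/2}-tb\delta-\tfrac12t\delta\|w-v\|^2-\delta^{2/3}g_\delta(w), \tag{6.4}$$

with equality when $w=v$.

For each $t\ge0$, we have $\pi(\delta,v)>6\delta$ when $\delta$ is small. By (6.3), the maxima of $t\langle\cdot,v\rangle-h$ and $t\langle\cdot,v\rangle-h_0$ both exceed $t\sigma$. In particular, they are not attained on $\partial K$. As $t$ and $v$ are arbitrary, $h$ has no subgradient at any boundary point. Hence $\|\nabla h\|\to\infty$ at the boundary, and $h$ is a barrier.

*The central paths.* At a maximizer $x$ of either function,

$$t\sigma<t\sigma(1-\mu(x))+\sqrt{\mu(x)}+2\mu(x),$$

so $\mu(x)<(t-2)^{-2}$ when $t>2$. By (6.3),

$$x(v,t)\ \text{ maximizes }\ t\langle\cdot,v\rangle-h_0\ \text{ to within }\ 4(t-2)^{-2}. \tag{6.5}$$

Let $\Pi>0$ be the supremum of the gains. By the definition of $h_0$, the maximum in (6.5) equals $t\sigma+\Pi$. Taking $w=v$ and $\delta=(2tb)^{-2}$ gives $\Pi\ge1/(4tb)-t^{-4/3}$.

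Call a pair *good* if its gain is at least $\Pi-t^{-5/3}$. For large $t$, a good pair has $\delta^{1/2}-tb\delta\ge1/(8tb)$, and therefore

$$tb\le\delta^{-1/2}\le8tb. \tag{6.6}$$

Comparing its gain with $\pi(\delta,v)$ in (6.4), we find

$$\tfrac12t\delta\|w-v\|^2+\delta^{2/3}g_\delta(w)\le\delta^{2/3}g_\delta(v)+t^{-5/3}.$$

By (6.6), it follows that, uniformly over good pairs,

$$\|w-v\|^2=O(t^{-1/3}),\qquad g_\delta(w)\le g_\delta(v)+O(t^{-1/3})\to0.$$

Put $y=a(v,\tau(t))$. These estimates, with (6.1), (6.2) and (6.6), show that all good pairs satisfy $\|z-y\|\le r(t)$ for some $r(t)\to0$.

For large $t$, the point $y$ lies within $2R+1$ of every point of $K$, and $\Pi\ge t^{-5/3}$. Consider the convex function

$$x\mapsto t\langle x,v\rangle-t\sigma-\Pi+\frac{t^{-5/3}}{2R+1}\big(\|x-y\|-r(t)\big).$$

Its last term is at most $t^{-5/3}$ on $K$, and is nonpositive at $z$ for each good pair. So the function is nonpositive on $K$, and is at most $c$ at $z$ for every pair (6.2). It is therefore a minorant of $h_0$. Now (6.5) gives

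$$\|x(v,t)-y\|\le r(t)+4(2R+1)\,t^{5/3}(t-2)^{-2}\to0.\qquad∎$$

**COROLLARY.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior.*

(a) *A map $s:S\to\mathbb R^d$ is the pointwise limit of the central paths of some barrier if and only if it is a Baire-one selection of $\Omega$.*

(b) *A set $E\subset S$ is the set of directions with divergent central path, for some barrier, if and only if it is a $G_{\delta\sigma}$ set and $\Omega(v)$ contains more than one point for every $v\in E$.*

*Proof.* Central paths are bounded, continuous in $v$, and asymptotic to $\Omega(v)$. Their divergence set is

$$\bigcup_m\bigcap_N\bigcup_{t,t'\ge N}\{v:\|x(v,t)-x(v,t')\|>1/m\},$$

which is a $G_{\delta\sigma}$ set. This proves necessity in both parts.

For sufficiency, take continuous maps $a_\alpha\to s$ in (a), and the maps (5.2) in (b). Interpolate linearly in $\alpha$. Since each $\Omega(v)$ is convex, the resulting map satisfies the hypothesis of Theorem 7. The function $\tau$ takes all large values, so both convergence and divergence pass to the central paths. ∎

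When $K$ is a square and $E$ consists of one edge normal, part (b) gives an analytic version of the central path example in [6].

Finally, the Baire class criterion does not extend to set-valued limits. Enumerate the rationals in $[0,1]$ as $q_1,q_2,\dots$, and put $\phi(t)=\sum_k2^{-k}|t-q_k|$. Let $f$ on $\mathbb R^2$ be the conjugate of $|v_1|+\phi(v_2)$. Then

$$\Omega(0,t)=[-1,1]\times[\phi'_-(t),\phi'_+(t)].$$

The corners $s_\pm(t)=(\pm1,\phi'_\pm(t))$ are of Baire class one, since $\phi'_\pm$ are limits of difference quotients. Each can therefore be selected by some scheme. The diagonal $A(t)=[s_-(t),s_+(t)]$ is likewise a pointwise limit of continuously varying segments.

**PROPOSITION 1.** *No scheme for this $f$ has $\liminf\Omega_\al(0,t)=\limsup\Omega_\alpha(0,t)=A(t)$ for every $t\in[0,1]$.*

*Proof.* Suppose there is such a scheme. The compact set $L=\{x:\|x\|\le2,\ x_1\le0\}$ contains every $s_-(t)$ in its interior. The sets

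$$\{t\in[0,1]:\ \Omega_\alpha(0,t)\cap L\ne\emptyset\ \text{ for all }\alpha\ge N\}$$

are closed by (2.1), and they cover $[0,1]$. By Baire's theorem, one of them contains a neighborhood of a rational $q\in(0,1)$.

For each $\alpha\ge N$, let $x^\alpha$ be a cluster point, as $t\downarrow q$, of points of $\Omega_\alpha(0,t)\cap L$. Then $x^\alpha\in\Omega_\alpha(0,q)\cap L$. The solution map $\Omega_\alpha$ is monotone, so $x^\alpha$ maximizes the second coordinate over $\Omega_\alpha(0,q)$.

A cluster point of $(x^\alpha)$ therefore lies in $A(q)\cap L$ and maximizes the second coordinate over $A(q)$. Since $\phi'_-(q)<\phi'_+(q)$, the only such maximizer is $s_+(q)$, which is not in $L$. ∎
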